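# Stability of Center-Based Clustering at Finite Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Pál and Simon proved that, on a distribution with finite support, k-means is stable in the limit exactly when the optimal clustering is unique. They asked for a version at finite sample sizes and for an extension to other objectives. We give both. The instability on samples of size $m$ is $e^{-mI}$, up to explicit factors, where $I$ is the relative entropy distance to the distributions with several optimal clusterings. These factors depend neither on the dimension nor on the positions of the points. The result covers every power $p>1$ of the Euclidean distance and, with constants depending on a condition number, Bregman divergences. We show that the factors must be exponential in the size of the support. We also show that $p=1$ must be excluded: 2-medians can be stable, under every tie-breaking rule, on a finite-support distribution with two optimal clusterings.

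## 1 Introduction

A clustering algorithm is called stable if independent samples from one source lead it to similar clusterings. Practitioners use this property to choose the number of clusters, so it matters what the property measures.

For algorithms that minimize a risk, a unique optimum implies stability in the limit of large samples [9, 4]. Ben-David, von Luxburg and Pál [4] showed that several optima related by a symmetry imply instability, and conjectured that the symmetry is superfluous. Ben-David, Pál and Simon [5, Theorem 4] confirmed this for k-means on distributions with finite support. Their theorem gives no bound on the instability, and it says nothing about near ties. Its proof uses an explicit formula for the Hessian of the k-means risk. Two of the questions left in [5] are whether stability can be characterized at finite sample sizes, and whether the theorem holds for other risks.

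Our main result, Theorem 4, answers both for finite supports. The quantity that governs stability is the amount by which the *weights* of the points must change to create a tie. The gap between the two lowest risks does not determine this amount. As an illustration, take 2-means and the uniform distribution on the points $0,1,2+\epsilon$ of the line. Then take the uniform distribution on the corners of a $1\times(1+\epsilon)$ rectangle. In both cases the gap has order $\epsilon$. By Theorem 4, the first problem stabilizes at sample sizes of order $\epsilon^{-2}$, and the second already at order $\epsilon^{-1}$.

Earlier quantitative results are of a different kind. Shamir and Tishby [12] found the limit of the instability rescaled by $\sqrt m$, for regular densities with a unique optimum. Upper bounds in terms of the mass near cluster boundaries appear in [3] and, for the misclassification error, in [8]. Jaffe [7] used relative entropy to prove an asymptotic large deviations upper bound for empirical centers. Rakhlin and Caponnetto [10] studied the replacement of part of a sample. Our upper bound is a direct application of an inequality of Agrawal [1]. The new work lies in the matching lower bound, which holds uniformly across ties and near ties, and in an explicit estimate of the exponent.

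Section 2 contains the definitions and Section 3 the results. We outline the proof in Section 4 and carry it out in Section 5.

## 2 Definitions

Let $P$ be a distribution with finite support $F\subset\mathbb R^d$, where $n=|F|>k\ge2$. Write $\mu=(\mu_x)_{x\in F}$ for its weights and $\eta=\min_x\mu_x$. Thus $3\le n\le1/\eta$. We use $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|$ for the maximum norm on $\mathbb R^F$. A *partition* is a partition of $F$ into at most $k$ nonempty clusters.

Centers range over an open convex set $\Omega\supset F$. A point $x$ served by a center $c$ pays a loss $\ell_x(c)\ge0$. For nonnegative weights $w$, the risks of a cluster $B$ and of a partition $\mathcal C$ are

$$R(w,B)=\inf_{c\in\Omega}\sum_{x\in B}w_x\ell_x(c),\qquad R(w,\mathcal C)=\sum_{B\in\mathcal C}R(w,B).$$

A partition is *optimal at $w$* if it minimizes $R(w,\cdot)$. An algorithm $A$ is *risk-minimizing* if $A(S)$ is always optimal at the vector $\hat w$ of relative frequencies of the sample $S$. Ties may be broken in any way.

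As in [5], the distance $d_P(\mathcal C,\mathcal D)$ is the probability that two independent points from $P$ share a cluster in exactly one of the two partitions. Distinct partitions are at distance at least $\eta^2$.

**Definition 1 (Instability).** For independent samples $S_1,S_2\sim P^m$, let

$$\operatorname{Instability}(A,P,m)=\mathbb E\,d_P(A(S_1),A(S_2)).$$

The algorithm is *stable* on $P$ if this tends to zero as $m\to\infty$.

**Definition 2 (Regular Loss).** Let $p>1$ and $\kappa\ge1$. The loss is *$(p,\kappa)$-regular* if the following hold.

- Each $\ell_x$ is $C^1$ on $\Omega$ and $C^2$ on $\Omega\setminus\{x\}$, and $\ell_x(x)=0$.
- For $c\ne x$, the eigenvalues of $\nabla^2\ell_x(c)$ lie between $\kappa^{-1}|c-x|^{p-2}$ and $\kappa|c-x|^{p-2}$.
- For positive weights, the infimum defining $R(w,B)$ is attained.

Regular losses are strictly convex (Lemma 7), so for positive weights each cluster has a unique minimizer, its *center*.

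The loss $|c-x|^p$ on $\mathbb R^d$ is regular for every $p>1$, with $\kappa$ depending only on $p$. The case $p=2$ is k-means.

The Bregman divergence of a $C^2$ Legendre function $\phi$ with positive definite Hessian is regular with $p=2$, in dual coordinates, when the data lie in the interior of the domain. To see this, represent a point $x$ by $\nabla\phi(x)$ and a center $c$ by $\theta=\nabla\phi(c)$. The loss becomes $\phi(x)+\phi^*(\theta)-\langle x,\theta\rangle$, whose Hessian is $\nabla^2\phi^*(\theta)$. Optimal centers are weighted means [2]. Hence we may take for $\Omega$ any open convex neighborhood of $\nabla\phi(\operatorname{conv}F)$ with compact closure in the interior of the domain of $\phi^*$. This covers the Kullback–Leibler and Itakura–Saito divergences.

**Definition 3 (Distance to a Tie).** Let $T$ be the set of probability vectors on $F$ at which at least two partitions are optimal. Put

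$$I=\min_{w\in T}\operatorname{KL}(w\|\mu),\qquad \operatorname{KL}(w\|\mu)=\sum_xw_x\ln\frac{w_x}{\mu_x}.$$

Each $R(\cdot,\mathcal C)$ is finite, concave and upper semicontinuous on the simplex, and therefore continuous there [11, Theorem 10.2]. So $T$ is closed, and the optimal partition is constant along any segment that avoids $T$. A point of weight zero can be reassigned for free, so $T$ contains the boundary of the simplex. Consequently the minimum exists, and

$$0\le I\le-\ln(1-\eta)<\tfrac54\eta. \tag{1}$$

Moreover, $I=0$ exactly when $P$ has several optimal partitions.

Finally, we compare two distinct partitions $\mathcal C,\mathcal D$ at a positive probability vector $v$. A cluster is *unshared* if it belongs to just one of them. Let $L$ be the largest diameter of an unshared cluster; it is positive because $\mathcal C\neq\mathcal D$. Let $c(x)$ and $d(x)$ be the centers, at $v$, of the clusters of $x$ in $\mathcal C$ and $\mathcal D$. Define

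$$a_x=\ell_x(c(x)),\quad b_x=\ell_x(d(x)),\quad \Delta=\frac{R(v,\mathcal D)-R(v,\mathcal C)}{L^p},\quad \sigma=\frac{\|a-b\|}{L^p}. \tag{2}$$

Since $\Delta=\langle v,b-a\rangle/L^p$, we have $|\Delta|\le\sigma$.

## 3 Stability of Risk Minimization at a Given Sample Size

**Theorem 4.** *For every $p>1$ there is a number $b(p)$ with the following property. Let the loss be $(p,\kappa)$-regular and let $A$ be risk-minimizing. Put $K=(\kappa/\eta)^{b(p)}$ and $J=1+mI/n$.*

1. *For every $m\ge1$,*
$$\operatorname{Instability}(A,P,m)\le(eJ)^n\,e^{-mI}.$$
2. *If $I\le\eta/2$, then for every $m\ge K$,*
$$\operatorname{Instability}(A,P,m)\ge(KJ)^{-n}\,e^{-(m+K)I}.$$
3. *Let $\mathcal C$ be optimal at $\mu$. With $v=\mu$ in (2), and with $0/0=0$, put*
$$\rho=\min_{\mathcal D\ne\mathcal C}\frac{\Delta}{\sigma+\sqrt\Delta}.$$
*Then $\rho^2/K\le I\le K\rho^2$.*

By (1), the hypothesis $I\le\eta/2$ omits only values of $I$ within a factor $5/2$ of the largest possible one.

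**Corollary 5.** *Let the loss be regular and let $A$ be risk-minimizing.*

1. *$A$ is stable on $P$ if and only if $P$ has a unique optimal partition. If there are several, then $\operatorname{Instability}(A,P,m)\ge K^{-n}$ for every $m\ge K$.*
2. *Consider any sequence of problems with $p$ and $\kappa$ fixed, $\eta$ bounded away from zero, and $m\to\infty$. The points, weights, dimension and $k$ may all vary. The instability tends to zero if and only if $mI\to\infty$.*

*Proof.* The first statement follows from parts 1 and 2 of the theorem, applied with $I>0$ and $I=0$ respectively. In the second, $n$ and $K$ are bounded. If $mI\to\infty$, apply part 1. If $mI$ is bounded along a subsequence, then $I\to0$ along it, and part 2 applies. □

For k-means, the first sentence of Corollary 5(1) is the main theorem of [5]. Our second theorem shows that the factor $K^{-n}$ cannot be made subexponential in $n$, and that $p=1$ cannot be allowed.

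**Theorem 6.** *Let $k=2$.*

1. *For every $N\ge1$ there is a distribution on $n=4N+2$ points, with $\eta\ge1/(3n)$, that has exactly two optimal 2-means partitions. They are at distance $1/2$, and yet every risk-minimizing algorithm satisfies*
$$\limsup_{m\to\infty}\operatorname{Instability}(A,P,m)\le2(24/25)^N.$$
2. *For the 2-medians loss $|c-x|$, there is a distribution with finite support and exactly two optimal partitions on which every risk-minimizing algorithm is stable.*

Thus, for k-medians, the conjecture of [4] fails already on finite supports.

## 4 Proof Outline

Following [5], we study the sign of $f(w)=R(w,\mathcal D)-R(w,\mathcal C)$ as a function of the weights, and use homogeneity to work outside the simplex. For the lower bound we need a large set of weights near a tie $v$ on which $f<0$.

**Step 1:** Lemmas 7 and 8 show that a risk differs from its linear approximation by at most a quadratic term. If the loss vectors $a$ and $b$ differ noticeably, it is enough to change the weight of one point.

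**Step 2:** Suppose that $a$ and $b$ nearly agree. We use optimality to find a point whose two centers $c$ and $d$ are far apart (Lemmas 9 and 10). Let $C\in\mathcal C$ and $D\in\mathcal D$ be its clusters.

**Step 3:** Multiply all the weights in $C$ by $1+t$. No center of $\mathcal C$ moves, so the risk of $\mathcal C$ is linear in $t$. On $C\cap D$, the centers $c$ and $d$ cost almost the same. By strict convexity, the points between them cost less. So $\mathcal D$ gains an amount of order $t^2$ by moving $d$ towards $c$. This replaces the Hessian computation of [5]. It yields, at every small scale, a ball on which $f<0$ (Lemma 11).

**Step 4:** We count the frequency vectors in such a ball, near the tie closest to $\mu$. Lemmas 12–14 then give the three parts of Theorem 4.

**Step 5:** Both parts of Theorem 6 come from one trapezoid, two of whose vertices are replaced by high-dimensional clouds (Lemmas 15 and 16).

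## 5 The Technical Lemmas

In Lemmas 7–14 the loss is $(p,\kappa)$-regular. A *constant* is a positive number, determined by $p,\kappa,\eta$, that lies between $(\kappa/\eta)^{-b}$ and $(\kappa/\eta)^b$ for some $b$ depending only on $p$. Since $\kappa/\eta\ge3$, every positive number depending only on $p$ is a constant. Also, $n$ is at most a constant. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if this holds both ways. The letter $K$ denotes a constant that may grow from line to line.

A weight vector is *moderate* if all its entries lie in $[\eta/12,3]$.

**Lemma 7 (Estimates for the Loss).** *Let $c\ne c'$ lie in $\Omega$, and let $M=\max(|c-x|,|c'-x|)$. Then*

$$\ell_x(c)\asymp|c-x|^p,\qquad |\ell_x(c')-\ell_x(c)|\lesssim M^{p-1}|c'-c|, \tag{3}$$

$$\ell_x(c')-\ell_x(c)-\langle\nabla\ell_x(c),c'-c\rangle\asymp M^{p-2}|c'-c|^2. \tag{4}$$

*Proof.* We may integrate the Hessian along any segment, because the gradient is continuous and $|t|^{p-2}$ is locally integrable. Both $\ell_x$ and its gradient vanish at $x$. Integrating from $x$ gives $\ell_x(c)\asymp|c-x|^p$ and $|\nabla\ell_x(c)|\lesssim|c-x|^{p-1}$, which imply (3).

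By Taylor's formula and scaling, (4) reduces to

$$\int_0^1(1-t)\,|(1-t)y+ty'|^{p-2}\,dt\asymp1\qquad\text{when }\max(|y|,|y'|)=1.$$

On $[0,1/4]$ or on $[3/4,1]$, the norm in the integrand lies in $[1/2,1]$. This gives the lower bound. The upper bound is clear for $p\ge2$. Let $p<2$. If $|y-y'|\le1/2$, the norm is at least $1/2$ throughout. Otherwise it is at least $|t-t_0|/2$ for some real $t_0$, and the integral is bounded uniformly in $t_0$. □

**Lemma 8 (Linear Approximation of the Risk).** *Let $B$ be a cluster of diameter $\delta$, let $u,w$ be moderate, and let $c$ be the center of $B$ at $u$. Then $\delta/2\le\max_{x\in B}|c-x|\lesssim\delta$, and*

$$0\le\sum_{x\in B}w_x\ell_x(c)-R(w,B)\lesssim\delta^p\|w-u\|^2. \tag{5}$$

*Proof.* The case $\delta=0$ is trivial. The lower bound $\delta/2$ is the triangle inequality. Using a point of $B$ as a center shows that $R(u,B)\lesssim\delta^p$. By (3), this gives $|c-x|\lesssim\delta$ for all $x\in B$.

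Let $c'$ be the center at $w$ and put $t=|c'-c|$. We have $\sum_{x\in B}u_x\nabla\ell_x(c)=0$. Sum (4) with weights $u$, and keep only the term of the point farthest from $c$, for which $M\asymp\delta$. This gives

$$\sum_{x\in B}u_x(\ell_x(c')-\ell_x(c))\ge\delta^{p-2}t^2/K.$$

By (3), replacing $u$ by $w$ changes the left side by at most $K\delta^{p-1}t\|w-u\|$. So the difference in (5) is at most $K\delta^{p-1}t\|w-u\|-\delta^{p-2}t^2/K$. Maximize over $t$. □

**Setting for Lemmas 9–11.** Let $v$ be a probability vector with all entries at least $\eta/6$. Let $\mathcal C\ne\mathcal D$ be partitions, *at least one of which is optimal at $v$*. We use the notation (2), and write $G$ for the union of the unshared clusters. Outside $G$ we have $a_x=b_x$.

Dividing coordinates by $L$ and losses by $L^p$ preserves $(p,\kappa)$-regularity, $\Delta$ and $\sigma$. So we assume $L=1$. Both partitions then have risk within $\sigma$ of the optimum at $v$. By Lemma 8, $|x-c(x)|\lesssim1$ and $|x-d(x)|\lesssim1$ for $x\in G$.

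The next lemma is a quantitative form of [5, Lemma 8]. The move of a single point used in its proof also underlies Hartigan's method [13].

**Lemma 9 (No Near Ties).** *For every constant $\epsilon$ there is a constant $\tau\le1$ such that the following holds when $\sigma\le\tau$. Fix one of the partitions $\mathcal C,\mathcal D$. Let $x\in G$, let $e$ be the center of its cluster, and let $e'$ be the center of another unshared cluster $B'$ of the same partition. If $\ell_x(e')\ge\epsilon$, then $\ell_x(e')>\ell_x(e)+\tau$.*

*Proof.* Suppose that $\ell_x(e')\le\ell_x(e)+\tau$. Then $|x-e'|\lesssim1$, with a bound independent of $\tau\le1$. Move $x$ to $B'$, and move $e'$ to $e'+s(x-e')$, where $0<s\le1$. Leave the other centers in place.

By convexity, the new loss of $x$ is at most $(1-s)\ell_x(e')\le\ell_x(e)+\tau-s\epsilon$. For the old points of $B'$, the weighted gradients at $e'$ sum to zero. So by (4) their cost grows by at most $Ks^q$, where $q=\min(p,2)>1$. (For $p<2$, use $M\ge|c'-c|/2$ in (4).)

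The risk cannot fall by more than $\sigma\le\tau$. Hence

$$0\le2\tau-\eta\epsilon s/6+Ks^q.$$

Choose a constant $s\le1$ with $Ks^{q-1}\le\eta\epsilon/12$, and let $\tau=\min(1,\eta\epsilon s/25)$. The right side is then negative, a contradiction. □

**Lemma 10 (Separated Centers).** *There is a constant $\sigma_0$ such that, if $\sigma\le\sigma_0$, some $x\in G$ satisfies*

1. *$|c(x)-d(x)|\asymp1$;*
2. *$|y-d(x)|\asymp1$ for every $y$ in the $\mathcal D$-cluster of $x$.*

*Proof.* Only the lower bounds need proof.

Some unshared cluster $B$ of diameter 1 meets at least two clusters of the other partition. Indeed, take any unshared cluster of diameter 1. If it lies inside one cluster of the other partition, the inclusion is strict, and that larger cluster serves as $B$. Choose $z\in B$ at distance at least $1/2$ from the center of $B$.

Suppose that $|c(y)-d(y)|\le\alpha\le1/4$ for all $y\in G$. In the partition not containing $B$, let $e$ be the center of the cluster of $z$, and let $e'$ be the center of another cluster meeting $B$. Both are within $\alpha$ of the center of $B$. Thus $|z-e'|\ge1/4$. By (3),

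$$\ell_z(e')\ge\epsilon,\qquad \ell_z(e')\le\ell_z(e)+K\alpha,$$

with constants $\epsilon,K$ independent of $\alpha$. This contradicts Lemma 9 once $\alpha$ and $\sigma_0$ are small enough constants. Fix such an $\alpha$. We obtain $x\in G$ with $|c(x)-d(x)|>\alpha$, which is part 1.

One of these two centers is at distance more than $\alpha/2$ from $x$. So $\max(a_x,b_x)\ge3\epsilon'$ for a constant $\epsilon'$. Requiring $\sigma_0\le\epsilon'$ gives $b_x\ge2\epsilon'$. Let $\tau'$ be the constant that Lemma 9 assigns to $\epsilon'$.

Let $\beta\le1$ be a constant, chosen below, and require $\sigma_0\le\beta$. Suppose that some $y$ in the $\mathcal D$-cluster of $x$ has $b_y\le\beta$. Then $a_y\le2\beta$, and (3) gives

$$|c(y)-d(x)|\le K\beta^{1/p},\qquad|\ell_x(c(y))-b_x|\le K\beta^{1/p},$$

with $K$ independent of $\beta$. Choose $\beta$ so that $K\beta^{1/p}+\beta\le\min(\alpha,\epsilon',\tau')$. Then $c(y)\ne c(x)$, and

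$$\epsilon'\le\ell_x(c(y))\le a_x+\tau'.$$

Since $y\in G$, this contradicts Lemma 9 for $\mathcal C$. Hence $b_y>\beta$, and (3) gives part 2. □

**Lemma 11 (A Ball at Every Scale).** *There is a constant $K_0$ with the following property. Let $0<r\le1/K_0$ and suppose that $\Delta\le2r\sigma+r^2$. Then there is a probability vector $u$ with $\|u-v\|\le K_0r$ such that every $w$ with $\|w-u\|\le r$ is moderate and satisfies $R(w,\mathcal D)<R(w,\mathcal C)$.*

*Proof.* Let $f(w)=R(w,\mathcal D)-R(w,\mathcal C)$. Shared clusters cancel in $f$, so we apply (5) only to clusters of diameter at most 1. All weights below are within a constant times $r$ of $v$. They are therefore moderate once $K_0$, which is chosen last, is large enough. We first construct $u$ without requiring its entries to sum to one.

*First case: $\sigma$ is large compared with $r$.* Pick $y$ with $|a_y-b_y|=\sigma$. Obtain $u$ from $v$ by adding $(n+4)r\operatorname{sign}(a_y-b_y)$ to $v_y$. For $\|w-u\|\le r$,

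$$\langle w,b-a\rangle\le\Delta-(n+4)r\sigma+nr\sigma\le r^2-2r\sigma.$$

By (5), $f(w)\le\langle w,b-a\rangle+K\|w-v\|^2$. So $f(w)\le K_1r^2-2r\sigma$ for a constant $K_1$. This is negative if $\sigma\ge K_1r$.

*Second case: $\sigma<K_1r$.* For large $K_0$ we have $\sigma\le\sigma_0$. Take $x$ from Lemma 10. Let $C\in\mathcal C$ and $D\in\mathcal D$ be its clusters, with centers $c$ and $d$. For $0<t\le1$, put

$$u_y=(1+t)v_y\quad(y\in C),\qquad u_y=v_y\quad(y\notin C).$$

The centers of $\mathcal C$ are the same at $u$ as at $v$.

For $y\in C\cap D$, convexity gives $\langle\nabla\ell_y(d),c-d\rangle\le a_y-b_y\le\sigma$. For $y=x$, the first inequality has slack at least a constant, by (4) and Lemma 10(1). Also, $\sum_{y\in D}v_y\nabla\ell_y(d)=0$. Therefore, for a constant $\lambda$,

$$\sum_{y\in D}u_y\langle\nabla\ell_y(d),c-d\rangle=t\sum_{y\in C\cap D}v_y\langle\nabla\ell_y(d),c-d\rangle\le t(\sigma-2\lambda)\le-\lambda t.$$

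The last step holds for large $K_0$.

Move $d$ to $d+s(c-d)$, where $0<s\le1$. Let $b'$ be the resulting loss vector of $\mathcal D$. By Lemma 10, the quantity $M$ of Lemma 7 for this move satisfies $M\asymp1$ at every point of $D$. Hence, for a constant $K_2\ge\lambda$,

$$\langle u,b'-b\rangle\le-\lambda ts+K_2s^2,\qquad\|b'-b\|\le K_2s.$$

Take $s=\lambda t/(2K_2)$, and note that $\langle u,b-a\rangle\le\Delta+t\sigma$. Now apply (5) to the clusters of $\mathcal C$, with base point $u$. For $\|w-u\|\le r$ we obtain

$$
\begin{aligned}
f(w)&\le\langle w,b'-a\rangle+Kr^2\\
&\le\Delta+t\sigma-\frac{\lambda^2t^2}{4K_2}+nr\Bigl(\sigma+\frac{\lambda t}2\Bigr)+Kr^2.
\end{aligned}
$$

Put $t=\gamma r$ with $\gamma\ge1$. Since $\sigma<K_1r$ and $\Delta\le(2K_1+1)r^2$,

$$f(w)\le r^2\Bigl(K_3\gamma-\frac{\lambda^2\gamma^2}{4K_2}\Bigr),$$

where the constant $K_3$ does not depend on $\gamma$. This is negative for a large constant $\gamma$. Taking $K_0\ge\gamma$ ensures $t\le1$.

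*Normalization.* The hypothesis on $\Delta$ persists when $r$ is doubled. Run the construction with $2r$, and let $Z=\sum_yu_y$. Then $|Z-1|\lesssim r$, so $1/2\le Z\le2$ for large $K_0$, and $\|u/Z-v\|\lesssim r$. Since $f$ is positively homogeneous, it is negative on the ball of radius $r\le2r/Z$ around $u/Z$. □

**Lemma 12 (Upper Bound).** *Part 1 of Theorem 4 holds.*

*Proof.* If $mI\le n-1$, the bound exceeds one. Otherwise $I>0$, and there is a unique optimal partition $\mathcal C$ at $\mu$. If $\operatorname{KL}(\hat w\|\mu)<I$, then by convexity the segment from $\mu$ to $\hat w$ avoids $T$. So $A(S)=\mathcal C$.

Agrawal [1, Theorem I.2] proved that, for $m$ draws from any distribution $\mu$ on $n$ points and any $\epsilon>(n-1)/m$,

$$\Pr[\operatorname{KL}(\hat w\|\mu)\ge\epsilon]\le e^{-m\epsilon}\Bigl(\frac{em\epsilon}{n-1}\Bigr)^{n-1}.$$

The instability is at most twice this bound with $\epsilon=I$. To finish, use $2\le e$ and $(1+mI/(n-1))^{n-1}\le J^n$. □

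**Lemma 13 (Lower Bound).** *Part 2 of Theorem 4 holds.*

*Proof.* Let $v\in T$ attain $I$. We have $I=\sum_x\mu_xg(v_x/\mu_x)$, where $g(t)=t\ln t-t+1\ge0$. Since $g>1/2$ on $[0,1/6]$ and $I\le\eta/2$, every $v_x$ is at least $\eta/6$.

Fix *any* partition $\mathcal C$. As $v\in T$, some $\mathcal D\ne\mathcal C$ is optimal at $v$. For this pair $\Delta\le0$. So, for each $0<r\le1/K_0$, Lemma 11 gives a ball of radius $r$ on which $\mathcal C$ is not optimal. Let $u$ be its center.

For a probability vector $w$ in this ball,

$$\operatorname{KL}(w\|\mu)=I+\operatorname{KL}(w\|v)+\sum_x(w_x-v_x)\ln\frac{v_x}{\mu_x}.$$

Here $\operatorname{KL}(w\|v)\le\sum_x(w_x-v_x)^2/v_x\lesssim r^2$. Pinsker's inequality gives $\|v-\mu\|\le\sqrt I$, so $|\ln(v_x/\mu_x)|\lesssim\sqrt I$. Thus, for a constant $K_4\ge1$,

$$\operatorname{KL}(w\|\mu)\le I+K_4(r\sqrt I+r^2).$$

Choose

$$r=\max\Bigl\{\frac nm,\ \frac1{K_4\sqrt{m(1+mI)}}\Bigr\}.$$

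When $m$ exceeds a large enough constant, we have $r\le1/K_0$ and

$$m\operatorname{KL}(w\|\mu)\le mI+2+K_4n\sqrt I+\frac{K_4n^2}m\le(m+K_4^2n^2)I+4. \tag{6}$$

We now count as in the method of types [6]. Choose $n-1$ coordinates of $w$ among the multiples of $1/m$ within $r/n$ of the corresponding coordinates of $u$. Since $rm/n\ge1$, there are at least $(rm/n)^{n-1}$ choices. The condition $\sum_xw_x=1$ determines the last coordinate, which is within $r$ of that of $u$. All these vectors lie in the ball, and in particular have positive entries.

The bounds $\sqrt j\,(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$ show that each of them satisfies

$$\Pr[\hat w=w]\ge e^{-n}m^{-(n-1)/2}e^{-m\operatorname{KL}(w\|\mu)}.$$

Summing and using (6), we get

$$\Pr[A(S)\ne\mathcal C]\ge\pi:=e^{-n-4}\bigl(nK_4\sqrt{1+mI}\bigr)^{-(n-1)}e^{-(m+K_4^2n^2)I}.$$

This holds for every $\mathcal C$. Conditioning on $A(S_1)$ gives $\Pr[A(S_1)\ne A(S_2)]\ge\pi$. The instability is therefore at least $\eta^2\pi$. Since $1+mI\le nJ$, this is at least $(KJ)^{-n}e^{-(m+K)I}$ for a large enough constant $K$. □

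**Lemma 14 (The Exponent).** *Part 3 of Theorem 4 holds.*

*Proof.* If $\rho=0$, then $\mu\in T$ and $I=0$. Let $\rho>0$. Note that $\rho\le1$, because $\Delta\le\sigma$.

We first show $I\lesssim\rho^2$. By (1) we may assume $\rho\le1/K_0$. For the partition $\mathcal D$ attaining $\rho$,

$$\Delta=\rho\sigma+\rho\sqrt\Delta\le\rho\sigma+\rho^2/2+\Delta/2.$$

So Lemma 11 applies with $v=\mu$ and $r=\rho$. It gives a probability vector $u$, with $\|u-\mu\|\lesssim\rho$, at which $\mathcal C$ is not optimal. The segment from $\mu$ to $u$ contains some $w\in T$. Hence $I\le\sum_x(w_x-\mu_x)^2/\mu_x\lesssim\rho^2$.

For the reverse bound we may assume $I\le\eta/2$. Let $w\in T$ attain $I$. As in Lemma 13, $w$ is moderate and $t=\|w-\mu\|\le\sqrt I$. Some $\mathcal D\ne\mathcal C$ is optimal at $w$. By (5), with $\Delta$ and $\sigma$ computed at $\mu$,

$$0\ge\frac{R(w,\mathcal D)-R(w,\mathcal C)}{L^p}\ge\Delta-n\sigma t-Kt^2.$$

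Thus $\Delta\le2n\sigma t$ or $\Delta\le2Kt^2$. In either case $\rho\lesssim t\le\sqrt I$. □

Parts 2 and 3 remain true when $K$ is increased, so one exponent $b(p)$ serves for both. This completes the proof of Theorem 4.

**The construction for Theorem 6.** Take the planar points

$$x_1=(-1,0),\quad x_2=(1,0),\quad x_3=(-2,\sqrt8),\quad x_4=(2,\sqrt8).$$

Give the partition $\mathcal C=12|34$ the centers $(0,0)$ and $(0,\sqrt8)$. Give $\mathcal D=13|24$ the centers $(2x_1+x_3)/3$ and $(2x_2+x_4)/3$. In both partitions, $x_1,x_2$ are at distance 1 from their centers, and $x_3,x_4$ are at distance 2.

Embed the plane in $\mathbb R^2\times\mathbb R^{2N}$, and write $z$ for the second component. For $h>0$, replace $x_3$ and $x_4$ by the clouds

$$\{(x_3,\pm he_l):1\le l\le N\},\qquad\{(x_4,\pm he_l):N<l\le2N\}.$$

Mass is spread evenly within each cloud. The support now consists of four groups: two single points and two clouds. We keep the names $\mathcal C,\mathcal D$ for the corresponding partitions. With the centers above, they have the same loss vector $a$.

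**Lemma 15 (Exponentially Small Instability).** *Part 1 of Theorem 6 holds for group masses proportional to $2,2,1,1$ and $h^2=N/2$.*

*Proof.* The least weight is $1/(12N)\ge1/(3n)$. The two partitions disagree on the pairs of groups $12,34,13,24$. So their distance is $2(4+1+2+2)/36=1/2$.

*The optimal partitions.* We use the unnormalized masses. On the four planar points, the listed centers are the means. Up to reflection, the costs are as follows.

| Clusters | 12 and 34 | 13 and 24 | 14 and 23 | 1 and 234 | 3 and 124 |
|---|---|---|---|---|---|
| Cost | 12 | 12 | 68/3 | 17 | 68/5 |

A single cluster costs at least as much as any of these.

Consider a partition $\{B,F\setminus B\}$ of the full support. Let $t_i$ be the fraction of group $i$ in $B$, and let $M$ be the mass of $B$. Let $s$ be the mass-weighted sum of the $z$-components over $B$. The risk equals

$$\psi(t)+2h^2-g,\qquad g=|s|^2\Bigl(\frac1M+\frac1{6-M}\Bigr),$$

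where $\psi(t)$ is the cost in the planar coordinates. The function $\psi$ is concave on $[0,1]^4$, being an infimum of affine functions.

Given $(t_1,t_2)\in\{0,1\}^2$, exactly one $(t_3^*,t_4^*)\in\{0,1\}^2$ yields $\mathcal C$ or $\mathcal D$. Put $\beta=\max_{i=3,4}|t_i-t_i^*|$. Round $t_3,t_4$ to independent Bernoulli variables with the same means. The result differs from $(t_3^*,t_4^*)$ with probability at least $\beta$. Jensen's inequality and the table give $\psi(t)\ge12+\frac85\beta$.

Let $\tau=\sum_{i=3,4}\min(t_i,1-t_i)\le2\beta$. At most $2N\tau$ antipodal pairs are split by $B$, and each contributes $(h/2N)^2=1/(8N)$ to $|s|^2$. Thus $|s|^2\le\tau/4$. Since $M$ and $6-M$ are at least $\tau$, we have $g\le1/2$. If $\beta<1/2$, then $M$ and $6-M$ are at least $2-2\beta\ge1$, so $g\le\tau/2\le\beta$.

In all cases $g\le\beta$, so the risk is at least $12+2h^2+\frac35\beta$. Hence $\mathcal C$ and $\mathcal D$ are exactly the optimal partitions.

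*The instability.* Now normalize the masses. For $\mathcal E\in\{\mathcal C,\mathcal D\}$, with centers $c_B$ at $\mu$,

$$R(\hat w,\mathcal E)=\langle\hat w,a\rangle-\sum_{B\in\mathcal E}\frac{\bigl|\sum_{x\in B}\hat w_x(x-c_B)\bigr|^2}{\sum_{x\in B}\hat w_x}.$$

Multiply the subtracted sum by $m$ and apply the central limit theorem. The sample mean of $z$, scaled by $\sqrt m$, converges in law to a centered Gaussian $Y\in\mathbb R^{2N}$ with covariance $\mathrm{Id}/12$.

In $\mathcal C$, the clouds form a cluster of mass $1/3$, so the $z$-components contribute $3|Y|^2$ in the limit. The planar contribution is nonnegative.

In $\mathcal D$, both clusters have mass $1/2$, so the $z$-components contribute $2|Y|^2$. The planar sum of each cluster lies on a line and, after scaling, has variance $\frac13\cdot1+\frac16\cdot4=1$. These two sums are uncorrelated with each other and with the sample mean of $z$. They contribute $2\chi_2^2$, independently of $Y$.

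Therefore

$$\limsup_{m\to\infty}\Pr[R(\hat w,\mathcal D)\le R(\hat w,\mathcal C)]\le\Pr\Bigl[2\chi^2_2\ge\frac{\chi^2_{2N}}{12}\Bigr]=\mathbb E\,e^{-\chi^2_{2N}/48}=\Bigl(\frac{24}{25}\Bigr)^N.$$

By continuity of the risks, all other partitions are output with probability tending to zero. The instability is at most $2\Pr[A(S)\ne\mathcal C]$. □

**Lemma 16 (Stable 2-Medians with Two Optima).** *Part 2 of Theorem 6 holds for group masses proportional to $1,1,W,W$, where $W=\sqrt{4+h^2}/2$, if first $h$ and then $N$ are chosen large enough.*

*Proof.* *A planar problem.* Let $x_1,x_2$ pay $t$, and let $x_3,x_4$ pay $W\sqrt{t^2+h^2}$, for a planar center at distance $t$. The second function is convex and has derivative 1 at $t=2$. So the listed centers are stationary, hence optimal, for their clusters. In particular, $12|34$ and $13|24$ have the same cost $V$.

Centers may be restricted to the convex hull of the points. As $h\to\infty$, the function $W\sqrt{t^2+h^2}-Wh$ tends to $t^2/4$ uniformly on bounded sets. After subtracting $2Wh$, the costs of $12|34$ and $13|24$ thus tend to 4. The cost of $14|23$ tends to $2(\sqrt{17}-1)$, and that of $1|234$ tends to $9/2$.

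For $3|124$, use the orthonormal vectors $\xi=(24,7)/25$ and $\xi'=(-7,24)/25$. For every $y$,

$$
\begin{aligned}
|y-x_1|+|y-x_2|+\tfrac14|y-x_4|^2
&\ge\langle\xi,y-x_1\rangle+\langle\xi',y-x_2\rangle+\tfrac14|y-x_4|^2\\
&\ge\langle\xi,x_4-x_1\rangle+\langle\xi',x_4-x_2\rangle-|\xi+\xi'|^2\\
&=\frac{15+31\sqrt8}{25}>4.
\end{aligned}
$$

Reflection covers the remaining two-cluster partitions, and a single cluster costs at least as much as any of them. We can therefore fix $h$ so that only $12|34$ and $13|24$ are optimal in the planar problem.

*The full problem.* The cost of each cluster of $\mathcal C$ or $\mathcal D$ is convex in its center and invariant under $z\mapsto-z$. So the listed centers remain optimal, and both partitions have unnormalized risk $V$.

Suppose that, for infinitely many $N$, some other partition is optimal. It has two clusters, with centers $(y_j,z_j)$, $j=1,2$, in the convex hull of the support. In particular $\sum_l|z_{j,l}|\le h$. By optimality, every point is assigned to a nearest center. Pass to a subsequence along which $y_j\to y_j^*$ and $|z_j|\to\zeta_j$.

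The squared distance from $(x_i,\pm he_l)$ to center $j$ is

$$|x_i-y_j|^2+|z_j|^2+h^2\mp2hz_{j,l}.$$

Dropping the last term changes the distance by at most $2|z_{j,l}|$. The average of this error over a cloud is at most $2h/N$. The risks, which are at most $V$, therefore converge to

$$\sum_{i=1,2}\min_j\sqrt{|x_i-y_j^*|^2+\zeta_j^2}+W\sum_{i=3,4}\min_j\sqrt{|x_i-y_j^*|^2+\zeta_j^2+h^2}.$$

Any assignment attaining these four minima has planar cost at most $V$. So it is $12|34$ or $13|24$, and $\zeta_1=\zeta_2=0$. Each minimum is attained at only one $j$; otherwise, switching one point would give a planar optimum with cluster sizes 1 and 3.

Since $|z_j|\to0$, for large $N$ all points of group $i$ are strictly closer to the center that attains the $i$-th minimum. The partition is then $\mathcal C$ or $\mathcal D$, a contradiction. Fix $N$ so large that $\mathcal C$ and $\mathcal D$ are exactly the optimal partitions.

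*Stability.* Normalize the masses. The center of a cluster of $\mathcal D$ is not a data point, and the cluster is not collinear. So its cost at $\mu$ has a positive definite Hessian at the center. By convexity, the cost grows at least quadratically on the convex hull of the support. Distances are 1-Lipschitz, so the argument for (5) gives

$$R(\hat w,\mathcal D)\ge\langle\hat w,a\rangle-O(\|\hat w-\mu\|^2).$$

In $\mathcal C$, move the center of $\{x_1,x_2\}$ to the heavier of the two points. This gives

$$R(\hat w,\mathcal C)\le\langle\hat w,a\rangle-|\hat w_{x_1}-\hat w_{x_2}|.$$

Now $\sqrt m(\hat w_{x_1}-\hat w_{x_2})$ converges in law to a nondegenerate Gaussian, while $\sqrt m\|\hat w-\mu\|^2\to0$ in probability. So $\mathcal C$ strictly beats $\mathcal D$ with probability tending to one. By continuity, the same holds against every other partition. Every risk-minimizing algorithm is therefore stable. □

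## 6 Conclusions and Discussion

For a regular loss on a finite support, stability measures whether the sample is large enough to distinguish the source from every distribution that has a tie. The equivalence between stability and uniqueness in [5] is the limiting case of this statement. On finite supports, that equivalence holds for every power $p>1$ of the distance and for Bregman divergences, and it fails at $p=1$.

Our bounds depend on the least weight $\eta$, so they do not cover distributions with infinite support. One quantitative gap also remains. Consider 2-means problems on $n$ points with $\eta\ge1/(3n)$ and several optima. Theorems 4 and 6 place the smallest possible limiting instability between $e^{-O(n\log n)}$ and $e^{-\Omega(n)}$, and we do not know its exact order. It would also be of interest to find the condition that replaces uniqueness for k-medians.
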